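# FACTOR SELECTION WITHOUT CLOSURE IN FEATURE-PREDICTIVE WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model that learns its own prediction target can spend its capacity on a predictable nuisance factor. The existing bound on the energy left for other factors contains a closure cost. For irreversible dynamics, this cost can grow linearly with the latent dimension and make the bound vacuous. We remove it for jointly optimized nonlinear encoders and affine predictors. Let $\sigma$ be the $d$-th Koopman singular value of the nuisance and $\rho$ the norm of the residual dynamics. If $\sigma>\sqrt2\rho$, every optimal white encoder leaves only a bounded amount of its $d$ units of energy to other factors, uniformly in $d$ and in the closure cost. Both the threshold $\sqrt2$ and our dependence on excess risk are optimal. Below the threshold, the less predictable factor can occupy the entire representation. We also give conditions for exact selection at positive closure cost. With a larger threshold, we replace whitening by an arbitrary covariance regularizer.

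## 1 INTRODUCTION

End-to-end latent prediction trains one encoder to supply both the input and the target of a dynamics model (Maes et al., 2026). The encoder can therefore lower the loss by representing whatever is easiest to predict (Sobal et al., 2022). Anonymous (2027) name this effect *predictability bias* and quantify it. For a white $d$-dimensional encoder $f$ with excess risk at most $\xi$, their main theorem states

$$(\sigma^2-\rho^2)\,v(f)\le \zeta+\xi. \tag{1}$$

Here $v(f)\in[0,d]$ is the latent energy that a reference factor does not explain. The *closure cost* $\zeta$ measures how far the leading singular functions of that factor are from spanning an invariant subspace.

Reversible dynamics have $\zeta=0$. Under transport or delay, however, one feature predicts a different feature, and each of the $d$ coordinates can contribute to $\zeta$. The value $\zeta=d\sigma^2$ is possible, in which case (1) says nothing even about exact minimizers. This leaves open whether a predictive advantage controls the representation when closure fails.

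We determine the advantage that is needed when the predictor is affine. This is the predictor class that defines the closure cost and that Anonymous (2027) use in their exact-whitening experiments. Our main inequality is

$$(\sigma^2/2-\rho^2)\,v(f)\le \xi+\sigma^2/2+7\rho^2 .$$

For example, take $d=192$, $\sigma=0.9$, $\rho=0.5$, $\zeta=d\sigma^2$ and $\xi=0$. Inequality (1) allows $v=192$, whereas ours gives $v<14$.

The paper makes three contributions:

- We prove a selection bound that involves neither closure cost nor dimension, and show that its coefficient is optimal. In the same model class we also replace $\zeta$ in (1) by $\zeta\min\{1,v(f)\}$.
- We find the optimal universal threshold below which target supervision recovers only a bounded amount of task variance.
- We prove a version without whitening, and extend the analysis to actions, coupled factors and, for Gaussian features, nonlinear predictors.

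## 2 RELATED WORK

**Factor selection by latent prediction.** Anonymous (2027) is the closest work, and we use its factor decomposition and residual energy. Its variant for linear predictors adds the encoder's own closure cost to the left of (1) but keeps $\zeta$ on the right. Zhang et al. (2026) show that a background-only code can be optimal under marginal constraints. Ren et al. (2026) analyze two modes competing for one coordinate, and Liu (2026) studies scalar linear encoders under coupled dynamics. Our bounds cover every near-optimal encoder at every width, including encoders that mix the factors in all coordinates.

**Spectral accounts of learned representations.** Tang et al. (2023) and Khetarpal et al. (2024) relate self-prediction to eigenspaces of symmetric transition matrices. Voelcker et al. (2024) study its stationary points and the effect of distractors. Klindt et al. (2026) prove identifiability in a reversible Gaussian world, and Luthra et al. (2026) show that covariance regularization preserves a selected spectral subspace. Variational Koopman scores handle irreversibility through singular functions (Wu & Noé, 2020), and their optima can omit whole components (Kozdoba & Mannor, 2026). With a shared encoder and an irreversible process, the optimum need not be an eigenspace or a singular subspace.

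**Closure and dilation.** You et al. (2026) study the tradeoff between predictable content and closure for non-normal operators. We ask how this tradeoff divides capacity between factors. Our proofs use principal angles (Halmos, 1969), threshold rounding (Lovász, 1983), unitary dilation (Halmos, 1950), and the classical idea of dilating to the vertices of a polygon (Mirman, 1968). The new step combines them across scales to separate two factors at a total cost independent of dimension.

## 3 WHEN PREDICTIVE ADVANTAGE SUFFICES WITHOUT CLOSURE

We first express prediction risk through the span of the encoder. We then state the selection theorem, show that it is sharp, and apply it to target supervision.

### 3.1 PREDICTION RISK DEPENDS ON A COMPRESSION OF THE DYNAMICS

Let $(X_t)$ be a stationary Markov process with marginal $\mu$. The operator $(\mathcal Kh)(x)=\mathbb E[h(X_{t+1})\mid X_t=x]$ is a contraction on real $L^2(\mu)$. Let $B$ be a function of $X$. Fix a closed space $\mathcal N$ of centered functions of $B$ and a closed space $\mathcal D$ of functions with $\mathbb E[h\mid B]=0$. Both may be as large as these conditions allow.

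An *encoder* is any $f=(f_1,\dots,f_d)$ with coordinates in $\mathcal N\oplus\mathcal D$. It is *white* if $\operatorname{Cov}f=I_d$. Predictors $g$ range over affine maps unless stated otherwise. Set

$$L(f,g)=\mathbb E\|g(f(X_t))-f(X_{t+1})\|^2,\qquad v(f)=\mathbb E\|f-\mathbb E[f\mid B]\|^2,$$

and let $L^*$ be the infimum of $L$ over white encoders and predictors.

Write $P_H$ for the orthogonal projection onto $H$. Let $\mathcal K_{\mathcal N}$ and $\mathcal K_{\mathcal D}$ be the compressions of $\mathcal K$ to the two spaces. *Separation* means

$$P_{\mathcal N}\mathcal KP_{\mathcal D}=P_{\mathcal D}\mathcal KP_{\mathcal N}=0.$$

It holds for independent stationary factors and follows from the hypotheses of (1).

As for (1), we assume that $\mathcal K_{\mathcal N}$ has $d$ leading right singular functions. Denote their span by $U$ and their singular values by $\sigma_1\ge\dots\ge\sigma_d$. Define

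$$\sigma=\sigma_d,\qquad \rho=\|\mathcal K_{\mathcal D}\|_{\rm op},\qquad \zeta=\|(I-P_U)\mathcal K_{\mathcal N}P_U\|_{\rm HS}^2 .$$

Let $F_T(W)=\|P_WTP_W\|_{\rm HS}^2$. For a white encoder whose coordinates span $W$, least squares gives

$$\inf_gL(f,g)=d-F_{\mathcal K}(W). \tag{2}$$

A feature thus earns its full predictable content only if $W$ also contains the feature that predicts it.

### 3.2 A FACTOR OF $\sqrt2$ REPLACES THE CLOSURE COST

Define the *closure-free advantage* $\gamma_*=\sigma^2/2-\rho^2$.

**Theorem 1 (Selection without closure).** *Assume separation, and let $f$ be white with $L(f,g)\le L^*+\xi$. Then*

$$\boxed{\ \gamma_*\,v(f)\le \xi+\sigma^2/2+7\rho^2.\ } \tag{3}$$

*In particular, $v(f)\le(\xi+4\sigma^2)/\gamma_*$ whenever $\gamma_*>0$. The same model also satisfies*

$$(\sigma^2-\rho^2)\,v(f)\le\xi+\zeta\min\{1,v(f)\}. \tag{4}$$

*If $\langle h,\mathcal Kh\rangle\ge\tau\|h\|^2$ on some $d$-dimensional subspace of $\mathcal N$, where $\tau\ge0$, then*

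$$(\tau^2-\rho^2)\,v(f)\le\xi+\rho^2\min\{7,v(f)\}. \tag{5}$$

Neither block of the dynamics is assumed reversible or normal. By (3), the share $v/d$ left to other factors at an optimum is $O(1/d)$ for fixed $\gamma_*>0$.

Inequality (4) implies (1) in this model class. It also shows that every optimum depends on $B$ alone whenever $\zeta<\sigma^2-\rho^2$, a conclusion that (1) gives only at $\zeta=0$. Inequality (5) removes the factor $1/2$ when the nuisance is persistent as well as predictable. It gives exact selection for $\tau>\sqrt2\rho$, whatever the closure cost.

The factor $1/2$ arises because two free coordinates can always hold a nuisance feature and its predictor, earning $\sigma^2$ together. The difficulty is that residual energy need not occupy whole coordinates. It can be spread over all of them and interact with the nuisance dynamics. Appendix A.2 shows that such mixing is worth at most $\rho^2$ per unit of energy, plus $7\rho^2$ in total. Appendix A.3 completes the proof.

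### 3.3 THE THRESHOLD CANNOT BE LOWERED

**Proposition 2 (Sharpness).** *For every $d$ and $0<\rho<\sigma\le1$, there is a pair $X=(B,S)$ of independent finite Markov chains with these parameters, with all centered functions admissible and $\zeta=d\sigma^2$, such that:*

*(a) If $\gamma_*\le0$, an optimal white encoder depends on $S$ alone and has $v=d$. If $\gamma_*<0$, this holds for every optimum.*

*(b) If $\gamma_*>0$ and $d$ is even, then for every even $j\in[0,d]$ some white model has $v=j$ and excess risk exactly $\gamma_*j$.*

*Moreover, for $d=1$ and any $0<\rho<\sigma\le1/2$, there is a pair of independent finite chains for which every optimum has $v=1$.*

Consequently, no bound $c\,v\le\xi+C$ with $c$ and $C$ depending only on $(\sigma,\rho)$ can have $c>\max\{0,\gamma_*\}$. The last example shows that (3) needs an additive term, and that ours is asymptotically optimal as $\rho/\sigma\to0$. Appendix A.4 gives the constructions.

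### 3.4 WEAK SUPERVISION RECOVERS ONLY BOUNDED TARGET VARIANCE

Following Anonymous (2027), add to $L$ a weight $\lambda\ge0$ times the risk of the best affine readout of a target $Y$. For white $f$, the variance explained by that readout is $\mathcal T_Y(f)=\|\mathbb E[(Y-\mathbb EY)f^\top]\|_F^2$.

**Corollary 3 (A threshold for target supervision).** *Assume separation, $\mathbb E[Y\mid B]=\mathbb EY$ and $\operatorname{Cov}Y\preceq I$. If $\lambda<\gamma_*$, every white model within $\xi$ of the optimal supervised objective satisfies*

$$\mathcal T_Y(f)\le v(f)\le\frac{\xi+4\sigma^2}{\gamma_*-\lambda}.$$

*For every $\lambda>\gamma_*$, the first process in Proposition 2 has such a target with $\mathcal T_Y(f)=d$ at every optimum.*

## 4 SELECTION BEYOND WHITENING AND SEPARATION

Trained encoders are often far from white, as the covariance measurements of Anonymous (2027) show. We therefore consider

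$$\mathcal J(f,g)=L(f,g)+\mathcal R(\operatorname{Cov}f),$$

where $\mathcal R$ is any function with values in $\mathbb R\cup\{+\infty\}$. This covers hard covariance constraints and the variance and covariance penalties of VICReg (Bardes et al., 2022) at any weights. We assume only that the infimum $\mathcal J^*$ over all encoders and predictors is finite.

**Theorem 4 (Selection under any covariance regularizer).** *Assume separation. If $\mathcal J(f,g)\le\mathcal J^*+\xi$ and $\Sigma=\operatorname{Cov}f$, then*

$$(\sigma^2-13\rho^2)\,v(f)\le8\xi+4\sigma^2\|\Sigma\|_{\rm op}. \tag{6}$$

When $\sigma^2>13\rho^2$, the residual share $v/\operatorname{tr}\Sigma$ at a nonzero optimum is thus at most a constant divided by the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. The proof in Appendix A.5 builds a nuisance-only competitor with exactly the same covariance, so the regularizer cancels.

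**Proposition 5 (Actions, coupling and nonlinear prediction).** *Each of the following extensions holds.*

*(a) Let a finite-valued action $A_t$ be independent of $X_t$. Suppose that each action's kernel preserves $\mu$, satisfies separation and has the same block $\mathcal K_{\mathcal N}$. Allow a separate affine predictor for each action. Then Theorems 1 and 4 hold with $\rho^2=\mathbb E\|\mathcal K_{\mathcal D,A_t}\|_{\rm op}^2$.*

*(b) Without separation, suppose that $\eta=\|P_{\mathcal N}\mathcal KP_{\mathcal D}\|_{\rm HS}+\|P_{\mathcal D}\mathcal KP_{\mathcal N}\|_{\rm HS}$ is finite. Then Theorem 1 holds with $\xi$ replaced by $\xi+2\eta\sqrt{v(f)}$ in its conclusions.*

*(c) Suppose that the admissible features at times $t$ and $t+1$ are jointly Gaussian. Then both theorems hold for every predictor class containing the affine maps. In Theorem 4 the regularizer may be any functional of the law of $f(X)$, including population SIGReg (Balestriero & LeCun, 2025).*

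## 5 LIMITATIONS

Inequality (1) applies to any model class containing one specified competitor. Our bounds require all nuisance-only encoders in the declared feature space to be available, and Appendix A.4 shows that the single competitor does not suffice. Outside the Gaussian case, we treat neither nonlinear predictors nor regularizers of higher moments. The constant $7$ and the constants in Theorem 4 are not claimed to be optimal. All results concern population objectives. They bound latent energy and affine readability, which does not exclude nonlinear decoding from components of small amplitude.

## 6 CONCLUSION

With an affine predictor, failure of closure can halve the value of a predictable factor per latent coordinate. Up to a constant independent of dimension, it can do no more. The worst-case residual energy at an optimum therefore drops from $d$ to a bounded quantity as $\sigma/\rho$ crosses $\sqrt2$. At a larger constant ratio, selection persists under every covariance regularizer.

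## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. All proofs appear in Appendix A.

## A ASSUMPTIONS AND PROOFS

All spaces are real unless stated otherwise, and direct sums are orthogonal. For $0\le k\le d$, define

$$Q_k=\sup\{F_{\mathcal K_{\mathcal N}}(W):W\subset\mathcal N,\ \dim W=k\}.$$

### A.1 PREDICTION RISK AND THRESHOLD ROUNDING

Let $f$ have covariance $\Sigma$ and span $W$. For $h\in W$ we have $\mathbb E[h(X_t)f_j(X_{t+1})]=\langle h,\mathcal Kf_j\rangle$. Since $f$ is centered, least squares gives

$$\inf_gL(f,g)=\operatorname{tr}\Sigma-G(f),\qquad G(f)=\sum_j\|P_W\mathcal Kf_j\|^2. \tag{7}$$

For white $f$ this is (2), and $v(f)=\operatorname{tr}(P_WP_{\mathcal D})$. Because $L^*\le d-Q_d$, a white model with excess risk at most $\xi$ satisfies

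$$Q_d-F_{\mathcal K}(W)\le\xi. \tag{8}$$

**Principal bases.** Let $W\subset H_1\oplus H_2$ be finite-dimensional. Diagonalizing the form $\langle u,P_{H_2}u\rangle$ on $W$ gives an orthonormal basis

$$u_i=c_in_i+s_ie_i,\qquad c_i,s_i\ge0,\quad c_i^2+s_i^2=1.$$

The $n_i$ with $c_i>0$ are orthonormal in $H_1$, and the $e_i$ with $s_i>0$ are orthonormal in $H_2$. Set the remaining $n_i,e_i$ to zero. The nonzero $s_i^2$ are the nonzero eigenvalues of $P_{H_2}P_WP_{H_2}$. For $T=T_1\oplus T_2$,

$$\langle u_i,Tu_j\rangle=c_ic_ja_{ij}+s_is_jb_{ij},\qquad a_{ij}=\langle n_i,T_1n_j\rangle,\quad b_{ij}=\langle e_i,T_2e_j\rangle. \tag{9}$$

**Lemma 1 (Threshold rounding).** *For $0<t<1$, let $W_t=\operatorname{span}\{n_i:c_i^2>t\}$. Then $\int_0^1P_{W_t}\,dt=P_{H_1}P_WP_{H_1}$ and*

$$F_T(W)\le\int_0^1F_{T_1}(W_t)\,dt+\sum_{i,j}\max\{s_i^2,s_j^2\}\,b_{ij}^2 .$$

*Proof.* Both sides of the identity equal $\sum_ic_i^2\,n_i\otimes n_i$. Applying Cauchy–Schwarz to (9) with the unit vector $(c_i,s_i)$ gives

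$$\langle u_i,Tu_j\rangle^2\le c_j^2a_{ij}^2+s_j^2b_{ij}^2. \tag{10}$$

Using $(c_j,s_j)$ instead gives the bound $c_i^2a_{ij}^2+s_i^2b_{ij}^2$. One of these two bounds equals $\min\{c_i^2,c_j^2\}a_{ij}^2+\max\{s_i^2,s_j^2\}b_{ij}^2$. Sum it over $i,j$ and use $\int_0^1F_{T_1}(W_t)\,dt=\sum_{i,j}\min\{c_i^2,c_j^2\}a_{ij}^2$. □

### A.2 MIXING THE FACTORS HAS BOUNDED TOTAL VALUE

Fix $r\ge0$ and put $\Psi_0=\max_{0\le k\le d}(Q_k-rk)$.

**Lemma 2 (Comparison inequality).** *Assume separation. Let $W\subset\mathcal N\oplus\mathcal D$ have dimension $d$, and let $v=\operatorname{tr}(P_WP_{\mathcal D})$. Then*

$$F_{\mathcal K}(W)\le\Psi_0+r(d-v)+\rho^2v+\rho^2\min\{7,v\}. \tag{11}$$

*Proof.* Apply Lemma 1 to $\mathcal N\oplus\mathcal D$. We have $\int_0^1\dim W_t\,dt=d-v$, so the integral term is at most $\Psi_0+r(d-v)$. Every row and column of $(b_{ij})$ has norm at most $\rho$. Bounding the maximum by $s_i^2+s_j^2$ therefore bounds the second term by $2\rho^2v$. This proves (11) with $v$ in place of the minimum, and settles the case $\rho=0$. We now assume $\rho>0$ and obtain the constant $7$.

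**Step 1: a potential.** For an operator $T$ on a finite-dimensional space $E$ and a number $p\ge0$, let

$$\Psi(T,p)=\sup_{W\subset\mathcal N\oplus E,\ \dim W\le d}\Big[F_{\mathcal K_{\mathcal N}\oplus T}(W)-r\operatorname{tr}(P_WP_{\mathcal N})-p\operatorname{tr}(P_WP_E)\Big].$$

We call the bracket the *value* of $W$. The supremum is finite, and it equals $\Psi_0$ when $E=\{0\}$. Since $\operatorname{tr}(P_WP_E)\le\dim E$,

$$\Psi(T,p)\le\Psi(T,p')+(p'-p)\dim E\qquad(p\le p'). \tag{12}$$

Call $T$ a *compression* of $T'$ if $T=\iota^*T'\iota$ for an isometry $\iota$. In that case $W$ and $(I\oplus\iota)W$ have the same value, so

$$\Psi(T,p)\le\Psi(T',p). \tag{13}$$

It suffices to prove

$$\Psi(T,\rho^2)\le\Psi_0+7\rho^2\qquad\text{whenever }\|T\|_{\rm op}\le\rho. \tag{14}$$

Indeed, for the subspace in the lemma we may take $E=P_{\mathcal D}W$ and let $T$ be the compression of $\mathcal K_{\mathcal D}$ to $E$.

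**Step 2: removing one plane.** For $z\in\mathbb C$, let $R_z$ denote multiplication by $z$ on $\mathbb C\cong\mathbb R^2$. In every real orthonormal basis, its diagonal entries are $\operatorname{Re}z$ and its off-diagonal entries are $\pm\operatorname{Im}z$.

Suppose $|z|^2\le p$, and let $R_z$ act on a plane $\ell$. Take $W\subset(\mathcal N\oplus E)\oplus\ell$ with $\dim W\le d$. Let $y_1\ge y_2$ be the eigenvalues of $P_\ell P_WP_\ell$ on $\ell$. Apply Lemma 1 with $H_2=\ell$. Its second term is at most

$$(\operatorname{Re}z)^2(y_1+y_2)+2(\operatorname{Im}z)^2y_1=|z|^2(y_1+y_2)+(\operatorname{Im}z)^2(y_1-y_2).$$

The first summand on the right is at most $p\operatorname{tr}(P_WP_\ell)$. By the identity in Lemma 1, the traces against $P_{\mathcal N}$ and $P_E$ are preserved on average over $t$. Hence the value of $W$ for $(T\oplus R_z,p)$ is at most

$$\Psi(T,p)+(\operatorname{Im}z)^2(y_1-y_2). \tag{15}$$

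In particular,

$$\Psi(T\oplus R_z,p)\le\Psi(T,p)+(\operatorname{Im}z)^2. \tag{16}$$

**Step 3: a repeated plane can be removed at no cost.** We claim that, for $|z|^2\le p$,

$$\Psi(T\oplus R_z\oplus R_z,p)\le\Psi(T\oplus R_z,p). \tag{17}$$

Identify the last two planes with $\mathbb C^2$, on which the operator is multiplication by $z$. Fix $W$ and consider the real quadratic form $q(x)=\langle x,P_Wx\rangle$ on $\mathbb C^2$. Expanding it in $x$ and $\bar x$ gives $q=h+\operatorname{Re}\beta$, where $h$ is a Hermitian form and $\beta$ is a homogeneous complex quadratic polynomial.

Such a polynomial in two variables vanishes at some unit vector $x_0$. Then $q(e^{i\theta}x_0)=h(x_0)$ for every $\theta$, so the plane $\ell=\mathbb Cx_0$ has $y_1=y_2$. Both $\ell$ and its orthogonal complement in $\mathbb C^2$ are complex lines. The operator therefore splits over them as $R_z\oplus R_z$. Applying (15) to this splitting bounds the value of $W$ by $\Psi(T\oplus R_z,p)$, which proves (17).

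**Step 4: dilating to a polygon.** For $m\in\{8,16,32,\dots\}$, let

$$\Pi_m=\{z\in\mathbb C:\operatorname{Re}(e^{-2\pi ik/m}z)\le\rho\ \text{ for }k=1,\dots,m\}.$$

These regular polygons contain the disk of radius $\rho$, and $\Pi_{2m}\subset\Pi_m$. The vertices of $\Pi_m$ are $z_k=\rho\sec(\pi/m)e^{(2k-1)\pi i/m}$. Their squared modulus is

$$p_m=\rho^2(1+t_m),\qquad t_m=\tan^2(\pi/m).$$

Let $Z_m=\bigoplus_{k=1}^{m/2}R_{z_k}$, which acts in dimension $m$, and put $\psi_m=\Psi(Z_m,p_m)$.

Any $z\in\Pi_m$ is a convex combination $\sum_{k=1}^m\alpha_kz_k$. The isometry $x\mapsto(\sqrt{\alpha_k}\,x)_k$ exhibits $R_z$ as a compression of $\bigoplus_{k=1}^mR_{z_k}$. This sum is orthogonally equivalent to $Z_m\oplus Z_m$, since complex conjugation identifies $R_{\bar z}$ with $R_z$. Using (13), and then (17) repeatedly, we obtain

$$\Psi(T,p_m)\le\psi_m\quad\text{for every finite direct sum }T\text{ of blocks }R_z\text{ with }z\in\Pi_m. \tag{18}$$

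**Step 5: summing over scales.** The operator $Z_{2m}$ satisfies the hypothesis of (18). By (12),

$$\psi_{2m}\le\psi_m+2m\rho^2(t_m-t_{2m}).$$

Four applications of (16) give

$$\psi_8\le\Psi_0+p_8\sum_{k=1}^4\sin^2\frac{(2k-1)\pi}8=\Psi_0+2\rho^2(1+t_8).$$

Since $\tan(x)/x$ increases on $(0,\pi/2)$, we have $t_m\le64t_8/m^2$. Summation by parts yields

$$\sum_{m=8,16,\dots}2m(t_m-t_{2m})=16t_8+\sum_{m=16,32,\dots}mt_m\le24t_8 .$$

As $t_8=3-2\sqrt2<0.18$, every $m$ satisfies

$$\psi_m\le\Psi_0+(2+26t_8)\rho^2\le\Psi_0+7\rho^2. \tag{19}$$

**Step 6: arbitrary residual dynamics.** Let $\|T\|_{\rm op}\le\rho$ and $C=T/\rho$. The Halmos matrix

$$O=\begin{pmatrix}C&(I-CC^\top)^{1/2}\\(I-C^\top C)^{1/2}&-C^\top\end{pmatrix}$$

is orthogonal, as the singular value decomposition of $C$ shows. A real orthogonal matrix splits into planar rotations and scalars $\pm1$, and doubling pairs the scalars. Thus $T$ is a compression of $\rho(O\oplus O)$, which is a direct sum of blocks $R_z$ with $|z|=\rho$. By (12), (13), (18) and (19),

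$$\Psi(T,\rho^2)\le\Psi_0+7\rho^2+\rho^2t_m\dim E .$$

Letting $m\to\infty$ proves (14). □

### A.3 PROOF OF THE SELECTION THEOREM

Let $W$ be the span of $f$, and write $v=v(f)$.

**Proof of (3).** Enlarging a subspace cannot decrease $F$, so $Q_{k+1}\ge Q_k$. Let $V\subset\mathcal N$ have dimension $k\le d-2$, and choose a unit vector $u\in U\cap V^\perp$. Extend $V+\operatorname{span}\{u,\mathcal K_{\mathcal N}u\}$ to a subspace $V'\subset\mathcal N$ of dimension $k+2$. Then

$$F_{\mathcal K_{\mathcal N}}(V')\ge F_{\mathcal K_{\mathcal N}}(V)+\|\mathcal K_{\mathcal N}u\|^2\ge F_{\mathcal K_{\mathcal N}}(V)+\sigma^2 .$$

Hence $Q_{k+2}\ge Q_k+\sigma^2$. For all $k\le d$ it follows that

$$Q_d-Q_k\ge\sigma^2\lfloor(d-k)/2\rfloor\ge\sigma^2(d-k-1)/2 .$$

With $r=\sigma^2/2$, this says $\Psi_0\le Q_d-rd+\sigma^2/2$. Lemma 2 gives

$$F_{\mathcal K}(W)\le Q_d-\gamma_*v+\sigma^2/2+7\rho^2, \tag{20}$$

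and (8) yields (3). If $\gamma_*>0$, then $\sigma^2/2+7\rho^2\le4\sigma^2$.

**Proof of (4).** Take a principal basis of $W\subset\mathcal N\oplus\mathcal D$. Put $x_j=\sum_ia_{ij}^2\le\|\mathcal K_{\mathcal N}n_j\|^2$ and $I_t=\{j:c_j^2>t\}$. Summing (10) gives

$$F_{\mathcal K}(W)\le\int_0^1\sum_{j\in I_t}x_j\,dt+\rho^2v .$$

Let $k_t=d-|I_t|$, so that $\int_0^1k_t\,dt=v$. If $k_t=0$, all the $n_j$ are orthonormal and the integrand is at most $Q_d$. Otherwise we use Ky Fan's maximum principle: the squared norms of the images of $k$ orthonormal vectors sum to at most $\sum_{i\le k}\sigma_i^2$. Since $Q_d\ge F_{\mathcal K_{\mathcal N}}(U)=\sum_{i\le d}\sigma_i^2-\zeta$, the integrand is at most

$$\sum_{i\le d}\sigma_i^2-k_t\sigma^2\le Q_d+\zeta-k_t\sigma^2 .$$

The set $\{t:k_t\ge1\}$ has measure at most $\min\{1,v\}$. Therefore

$$F_{\mathcal K}(W)\le Q_d-(\sigma^2-\rho^2)v+\zeta\min\{1,v\}, \tag{21}$$

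and (8) yields (4).

**Proof of (5).** Let $V\subset\mathcal N$ have dimension $k<d$. The assumed $d$-dimensional subspace contains a unit vector $u\perp V$. Adjoining it increases $F$ by at least $\langle u,\mathcal Ku\rangle^2\ge\tau^2$. Thus $Q_{k+1}\ge Q_k+\tau^2$, and $\Psi_0=Q_d-rd$ for $r=\tau^2$. Combine Lemma 2 with (8). □

### A.4 SHARPNESS AND TARGET SUPERVISION

**Proof of Proposition 2.** We use a finite version of the delay process of Anonymous (2027), together with their refresh chain. Let $B=(B^1,B^2)$ and $S$ consist of three independent uniform symbols from an alphabet of size $d+1$. With probability $\sigma$, the next value of $B$ is $(\text{fresh symbol},B^1)$. Otherwise both symbols are redrawn. Independently, $S$ is kept with probability $\rho$ and is otherwise redrawn.

Write $L_0^2$ for centered functions. The operator $\mathcal K_{\mathcal N}$ maps $L_0^2(B^2)$ onto $L_0^2(B^1)$ as $\sigma$ times an isometry, and vanishes on the orthogonal complement of $L_0^2(B^2)$. Hence $\sigma_d=\sigma$ and $\zeta=d\sigma^2$. Let $\mathcal K_B,\mathcal K_S$ be the operators of the two chains. Then $\mathcal K_{\mathcal D}=\mathcal K_B\otimes\rho I$ has norm $\rho$.

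Split the centered functions of $X$ as $H_1\oplus H_2$, where $H_1=L_0^2(B)\otimes L^2(S)$ and $H_2=L_0^2(S)$. The dynamics split as $T_1\oplus\rho I$, where $T_1=\mathcal K_{\mathcal N}\otimes\mathcal K_S$ has norm $\sigma$. Let $P^j$ project onto $L_0^2(B^j)\otimes L^2(S)$. Then $T_1=P^1T_1P^2$ and $P^1P^2=0$. For every $V\subset H_1$,

$$F_{T_1}(V)\le\sigma^2\min_{j=1,2}\operatorname{tr}(P_VP^j)\le\tfrac12\sigma^2\dim V .$$

For a $d$-dimensional $W$ with $w=\operatorname{tr}(P_WP_{H_2})$, Lemma 1 now gives

$$F_{\mathcal K}(W)\le\tfrac12\sigma^2(d-w)+\rho^2w=\tfrac12\sigma^2d-\gamma_*w. \tag{22}$$

If $d-j$ is even, equality holds with $v=w=j$. To see this, take $j$ orthonormal centered functions of $S$, together with the pairs $h(B^1),h(B^2)$ for $(d-j)/2$ orthonormal centered functions $h$. Statements (a) and (b) follow from (2) and (22).

For the last statement, keep the chain $S$ and let $B$ move on $\mathbb Z_4$ from $b$ to $b+j$ with probability $\frac14+\frac\sigma2\sin(\pi j/2)$. Then

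$$(\mathcal K_{\mathcal N}h)(b)=\tfrac\sigma2\,[h(b+1)-h(b-1)]$$

is skew-symmetric with norm $\sigma$. Since $\mathcal K_S$ is symmetric, $T_1$ is also skew-symmetric. A scalar white encoder therefore has $F_{\mathcal K}(W)=\langle f,\mathcal Kf\rangle^2=\rho^2w^2$, which is maximal exactly when $w=1$. The obstruction that rotations pose to a single real coordinate also appears in You et al. (2026). □

**One competitor does not suffice.** In the delay example, restrict the encoder class to a white basis of $U=L_0^2(B^2)$ and a white basis of $L_0^2(S)$. This class meets the realizability condition for (1). The two encoders have optimal risks $d$ and $d(1-\rho^2)$. The optimum thus has $v=d$ for every $\rho>0$.

**Proof of Corollary 3.** The centered target $Y_c=Y-\mathbb EY$ is orthogonal to functions of $B$. Since $\operatorname{Cov}Y\preceq I$,

$$\mathcal T_Y(f)=\sum_j\|\mathbb E[Y_c\,P_{\mathcal D}f_j]\|^2\le v(f).$$

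The readout risk is $\mathbb E\|Y_c\|^2-\mathcal T_Y(f)$. Comparison with nuisance-only encoders gives $Q_d-F_{\mathcal K}(W)\le\xi+\lambda v(f)$, and (20) proves the bound.

In the delay example, let $Y$ be a white basis of $L_0^2(S)$, so that $\mathcal T_Y(f)=w$. By (22),

$$F_{\mathcal K}(W)+\lambda w\le\sigma^2d/2+(\lambda-\gamma_*)w,$$

with equality at $w=d$. For $\lambda>\gamma_*$, every optimum therefore has $w=d$. □

### A.5 PROOF OF THEOREM 4

Let $W$ be the span of $f$ and let $k=\dim W\le d$. The case $k=0$ is trivial. Take a principal basis of $W\subset\mathcal N\oplus\mathcal D$. In this proof, choose the $n_i$ with $c_i=0$ so that $n_1,\dots,n_k$ are all orthonormal in $\mathcal N$. Formula (9) is unaffected.

Write $f=\sum_iu_iw_i$, where the coefficient vectors $w_i\in\mathbb R^d$ are linearly independent. Then

$$\Sigma=\sum_iw_iw_i^\top,\qquad v=v(f)=\sum_is_i^2\|w_i\|^2,\qquad\|w_i\|^2\le\|\Sigma\|_{\rm op}.$$

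**Step 1: isolating the residual dynamics.** Put $x_i=\sum_ja_{ij}c_jw_j$ and $y_i=\sum_jb_{ij}s_jw_j$. By (7) and (9),

$$G(f)=\sum_i\|c_ix_i+s_iy_i\|^2 .$$

The matrix $(b_{ij})$ has norm at most $\rho$, so $\sum_i\|y_i\|^2\le\rho^2v$. Let $\phi_i=1-\frac38s_i^2$. Since $c_i^2=\phi_i-\frac58s_i^2$ and $0<\phi_i\le1$, we have $c_i^2/\phi_i+\frac58s_i^2\le1$. Weighted Cauchy–Schwarz gives

$$G(f)\le\sum_i\phi_i\|x_i\|^2+\tfrac85\rho^2v. \tag{23}$$

**Step 2: freeing coordinates.** Choose independent $\varepsilon_i\in\{-1,0,1\}$ with

$$\mathbb E\varepsilon_i=c_i,\qquad\mathbb E\varepsilon_i^2=m_i:=1-s_i^2/4 .$$

This is possible because $c_i\le1-s_i^2/2\le m_i$. Fix $i$, and put $\alpha=\sum_{j\ne i}a_{ij}c_jw_j$ and $\beta=a_{ii}w_i$, so that $x_i=\alpha+c_i\beta$. Jensen's inequality conditional on $\varepsilon_i$ gives

$$\mathbb E\Big[\varepsilon_i^2\Big\|\sum_ja_{ij}\varepsilon_jw_j\Big\|^2\Big]\ge\mathbb E\big[\varepsilon_i^2\|\alpha+\varepsilon_i\beta\|^2\big]=m_i\|\alpha\|^2+2c_i\langle\alpha,\beta\rangle+m_i\|\beta\|^2 .$$

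Subtracting $\phi_i\|x_i\|^2$ from the right side leaves

$$\frac{s_i^2}8\Big(\|\alpha+3c_i\beta\|^2+6s_i^2\|\beta\|^2\Big)\ge0 .$$

Define $\Gamma=\sum_i\varepsilon_i^2\|\sum_ja_{ij}\varepsilon_jw_j\|^2$ and $J=\{i:\varepsilon_i=0\}$. Then

$$\mathbb E\,\Gamma\ge\sum_i\phi_i\|x_i\|^2,\qquad\mathbb E\sum_{i\in J}\|w_i\|^2=v/4. \tag{24}$$

**Step 3: refilling them from the nuisance.** Fix $\varepsilon$, and set $\tilde u_i=\varepsilon_in_i$ for $i\notin J$. Divide $J$ into pairs $(i,i')$ with $\|w_i\|\ge\|w_{i'}\|$, leaving at most one index unpaired.

For each pair in turn, choose a unit vector $\tilde u_i\in U$ orthogonal to all vectors chosen so far. It exists because fewer than $d$ have been chosen. Then choose a unit vector $\tilde u_{i'}\in\mathcal N$, orthogonal to all previous ones, so that $\mathcal K_{\mathcal N}\tilde u_i$ lies in the span of the vectors now chosen. Give any unpaired index an arbitrary further orthonormal vector in $\mathcal N$. Call the final span $\tilde W$.

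With independent uniform signs $\chi_i$, define

$$\tilde f=\sum_{i\notin J}\tilde u_iw_i+\sum_{i\in J}\chi_i\tilde u_iw_i .$$

Every realization has covariance $\Sigma$ and span $\tilde W$. Averaging over the signs removes all cross terms involving $J$. The first sum contributes at least $\Gamma$, as projection onto $\operatorname{span}\{n_i:i\notin J\}$ shows. The first member of each pair contributes at least $\sigma^2\|w_i\|^2$. Therefore

$$\mathbb E_\chi G(\tilde f)\ge\Gamma+\frac{\sigma^2}2\Big(\sum_{i\in J}\|w_i\|^2-\|\Sigma\|_{\rm op}\Big).$$

Averaging over $\varepsilon$ and using (23) and (24) gives

$$\mathbb E\,G(\tilde f)-G(f)\ge\Big(\frac{\sigma^2}8-\frac85\rho^2\Big)v-\frac{\sigma^2}2\|\Sigma\|_{\rm op}. \tag{25}$$

The encoders $f$ and $\tilde f$ have the same covariance and hence the same finite penalty. By (7), near-optimality implies $G(\tilde f)-G(f)\le\xi$ for every realization. Multiplying (25) by $8$ and using $64/5\le13$ proves (6). □

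### A.6 PROOF OF PROPOSITION 5

**(a)** Conditional on each action, $X_t$ and $X_{t+1}$ have law $\mu$. The optimized risk is therefore the average of (7) over actions. The quantities $Q_k$, $\sigma$, $\zeta$ and $\tau$ do not depend on the action, and neither does the random competitor of Appendix A.5. Inequalities (11), (21) and (25) hold for each action and are affine in its value of $\rho^2$. Average them and conclude as before.

**(b)** Let $\mathcal K_0=\mathcal K_{\mathcal N}\oplus\mathcal K_{\mathcal D}$, $M=P_W\mathcal KP_W$ and $M_0=P_W\mathcal K_0P_W$. Both $M$ and $M_0$ are contractions, and

$$M-M_0=(P_WP_{\mathcal N}\mathcal KP_{\mathcal D})(P_{\mathcal D}P_W)+(P_WP_{\mathcal D})(P_{\mathcal D}\mathcal KP_{\mathcal N}P_W).$$

Since $\|P_{\mathcal D}P_W\|_{\rm HS}=\sqrt v$, the trace norm of $M-M_0$ is at most $\eta\sqrt v$. Hence

$$F_{\mathcal K}(W)-F_{\mathcal K_0}(W)=\langle M+M_0,M-M_0\rangle_{\rm HS}\le2\eta\sqrt v .$$

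Inequality (8) does not use separation, so $Q_d-F_{\mathcal K_0}(W)\le\xi+2\eta\sqrt v$. The remaining arguments of Appendices A.2 and A.3 use only block-diagonality, so they apply to $\mathcal K_0$.

**(c)** For jointly Gaussian features, $\mathbb E[f(X_{t+1})\mid f(X_t)]$ is linear in $f(X_t)$. Thus (7) holds for every predictor class containing the affine maps. A centered Gaussian law is determined by its covariance, so any functional of that law has the form $\mathcal R(\operatorname{Cov}f)$. □
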